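# Short Proofs of Identifiability under Target and Conditional Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Write $X$ for the features and $Y$ for the label. Zhang, Schölkopf, Muandet and Wang (2013) showed that matching the test distribution of $X$ identifies the shift between domains in three cases: (1) only $P_Y$ changes, (2) only $P_{X|Y}$ changes, by location and scale, and (3) both changes occur. We give short, self-contained proofs of all three theorems. The proof for (1) needs no conditional embedding operator, covariance inverse or embedding of $P_Y$, and it remains valid when that operator does not exist. Cases (2) and (3) follow from one cancellation between joint distributions. That argument streamlines the original one but is not essentially simpler. We also repair the independence assumption for (2) and (3), which is unsatisfiable as printed, and show that the repaired assumption is satisfiable but not necessary.

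## 1. Introduction

In domain adaptation, labeled data come from a training distribution $P^{tr}_{XY}$ on $\mathcal X\times\mathcal Y$, and predictions are needed under a test distribution $P^{te}_{XY}$ of which only the marginal $P^{te}_X$ is observed. A natural strategy is to modify the training distribution until its $X$-marginal equals $P^{te}_X$. The question is whether the labels are then distributed correctly too.

Zhang et al. (2013) answered it for *target shift* (TarS, their Theorem 1), *location-scale conditional shift* (LS-ConS, Theorem 2) and *location-scale generalized target shift* (LS-GeTarS, Theorem 3). Theorem 3 contains Theorem 2. Theorem 1 has different hypotheses and also covers regression. Either Theorem 1 or Theorem 3 could be called the main result, so we prove both and keep their numbering.

For TarS, their approach uses the conditional embedding operator of Song et al. (2009), which exists only under restrictive conditions (Klebanov et al., 2020; Park & Muandet, 2020). Later identifiability arguments avoid it but use other hypotheses. Garg et al. (2020) assume finitely many linearly independent conditionals, and Kim et al. (2024) assume completeness. Closest to our proof is the work of Liu & Guo (2026), who write the matching equation directly as a reweighted kernel mean and single out the true weights by a source condition. We use the same formulation under the original assumptions.

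For conditional shift, the connection between mixture identifiability and linear independence goes back to Yakowitz & Spragins (1968). The class-by-class cancellation is due to Zhang et al. (2013). Gong et al. (2016) use an assumption of the same kind, while Kirchmeyer et al. (2022) combine a milder one with optimal transport conditions.

The gain in this paper differs between the two results.[^1] For Theorem 1, we remove the operator machinery and the need to show that a pre-image under the operator is unique. Two equivalences remain. For Theorem 3, the original proof already takes only a few lines: subtract, cancel, integrate and divide. Working with joint distributions absorbs the last two steps, but the idea is unchanged. **For Theorem 3 we therefore fall short of an essentially simpler proof.**

[^1]: The original proofs are in a supplement that was not available to us. Our account of them rests on the main text and on our recollection of the supplement. No proof below depends on that account.

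## 2. Distribution Shift Correction

A correction consists of a label distribution $P^{new}_Y$ and a conditional $P^{new}_{X|Y}$. Together they define a joint distribution $P^{new}_{XY}$.

**Importance Reweighting** Call a measurable function $\beta$ on $\mathcal Y$ *feasible* if $\beta\ge0$ and $\mathbb E^{tr}[\beta(Y)]=1$. Taking $P^{new}_Y=\beta P^{tr}_Y$ and keeping $P^{tr}_{X|Y}$ gives the feature distribution

$$P^\beta_X(A)=\int P^{tr}_{X|Y}(A|y)\,\beta(y)\,P^{tr}_Y(dy).\tag{1}$$

**Sample Transformation and Reweighting** Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=\{y_1,\dots,y_C\}$. For $\theta=(\mathbf w,\mathbf b)$, with $\mathbf w$ a diagonal matrix and $\mathbf b$ a vector, let $P_i^\theta$ be the training distribution of $\mathbf wX+\mathbf b$ given $Y=y_i$. A choice of $P_Y^{new}$ and of one parameter $\theta_i$ per class gives

$$P^{new}(X\in A,\,Y=y_i)=P^{new}_Y(y_i)\,P_i^{\theta_i}(A).\tag{2}$$

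Linear combinations of distributions are taken as signed measures, so densities need not exist.

## 3. Identifiability under Target Shift

### 3.1. Assumptions

Let $k$ and $l$ be bounded measurable kernels on $\mathcal X$ and $\mathcal Y$. Boundedness ensures that every distribution has an embedding. The embedding $\mu[\nu]=\int k(x,\cdot)\,\nu(dx)$ is linear in the finite signed measure $\nu$, and $\|\mu[\nu]\|^2=\iint k\,d\nu\,d\nu$. A kernel is *characteristic* if its embedding is injective on probability distributions.

The assumptions are those of Zhang et al. (2013).

$\mathbf{A_1^{TarS}}$: The conditional $P_{X|Y}$ is the same in both domains. (Their further condition $P_Y^{te}\ne P_Y^{tr}$ is not needed.)

$\mathbf{A_2^{TarS}}$: $P^{te}_Y$ has a density $\beta^*$ with respect to $P^{tr}_Y$. (This is their support condition, in the sense required for the ratio $P_Y^{te}/P_Y^{tr}$ to exist.)

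$\mathbf{A_3^{TarS}}$: Exactly one distribution $Q$ on $\mathcal Y$ satisfies $\int P^{tr}_{X|Y}(\cdot|y)\,Q(dy)=P^{te}_X$.

$\mathbf{A_4^{TarS}}$: The kernel $k(x,x')\,l(y,y')$ is characteristic.

### 3.2. A Direct Approach to Kernel Mean Matching

The problem is to minimize, over feasible $\beta$,

$$J(\beta)=\big\|\mu[P^\beta_X]-\mu[P^{te}_X]\big\|.\tag{3}$$

This is the first expression in Eq. (4) of Zhang et al. (2013). They rewrite it using the operator $\mathcal U=\mathcal C_{XY}\mathcal C_{YY}^{-1}$. Whenever that rewriting is valid it gives the same function of $\beta$, so the theorem applies to both forms.

**Theorem 1** *Problem (3) is convex. Under $A_1^{TarS}$–$A_4^{TarS}$, its solution is $\beta^*$, uniquely up to $P^{tr}_Y$-null sets.*

*Proof.* By (1), $J$ is the norm of an affine function of $\beta$, and the feasible set is convex. Hence the problem is convex.

The kernel $k$ is characteristic. Indeed, for any fixed $y$, the squared distance between the product-kernel embeddings of $P\otimes\delta_y$ and $P'\otimes\delta_y$ is $l(y,y)\|\mu[P]-\mu[P']\|^2$. So $\mu[P]=\mu[P']$ forces $P=P'$ by $A_4^{TarS}$. For feasible $\beta$, therefore,

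$$J(\beta)=0\iff P^\beta_X=P^{te}_X\iff \beta P^{tr}_Y=P^{te}_Y.$$

The second equivalence holds because $P^{te}_Y$ generates $P^{te}_X$ by $A_1^{TarS}$, and no other label distribution does by $A_3^{TarS}$. By $A_2^{TarS}$, the last equation has the feasible solution $\beta^*$, unique up to null sets. Since $J\ge0$, it is the unique minimizer. ∎

The fact that a characteristic product kernel has characteristic factors is known; see Szabó & Sriperumbudur (2018).

## 4. Location-Scale Conditional Shift

### 4.1. Assumptions

Fix any set $\Theta$ of admissible parameters, for instance all $(\mathbf w,\mathbf b)$ with $\mathbf w$ invertible. All parameters in the assumptions and theorems below belong to $\Theta$.

$\mathbf{A^{ConS}}$: For each $i$ there is a $\theta_i^*$ with $P^{te}_{X|Y}(\cdot|y_i)=P_i^{\theta_i^*}$.

$\mathbf{A_2^{ConS}}$: For every choice of real coefficients and parameters, the *nonzero* terms among

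$$v_i=c_{i1}P_i^{\theta_i}+c_{i2}P_i^{\theta_i'},\qquad i=1,\dots,C,\tag{4}$$

are linearly independent.

The word "nonzero" is a repair. The printed assumption requires all the $v_i$ to be independent whenever each $(c_{i1},c_{i2})\neq(0,0)$. It can never hold, because $\theta_1=\theta_1'$ and $(c_{11},c_{12})=(1,-1)$ give $v_1=0$. The printed Theorems 2 and 3 are thus vacuously true, but we do not count that as a proof. Our assumption is weaker, and Sec. 6 shows that it can hold.

One could instead repair the printed assumption by requiring $P_i^{\theta_i}\ne P_i^{\theta_i'}$. With translations admissible, that version implies ours. Each nonzero $v_i$ can be written using two distinct distributions, possibly with one zero coefficient, and a subfamily of an independent family is independent.

### 4.2. Identifiability

As usual, the conditional given $Y=y_i$ is determined only if $y_i$ has positive probability. Equalities of conditionals refer to these classes.

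**Theorem 2** *Assume $A^{ConS}$, $A_2^{ConS}$ and $P^{te}_Y=P^{tr}_Y$. If $P^{te}_X=\sum_iP^{tr}_Y(y_i)P_i^{\theta_i}$, then $P_i^{\theta_i}=P^{te}_{X|Y}(\cdot|y_i)$ for every class.*

This is the case $P_Y^{new}=P_Y^{tr}$ of the next theorem.

## 5. LS Generalized Target Shift

Now the label distribution may change as well.

**Theorem 3** *Assume $A^{ConS}$ and $A_2^{ConS}$. If $P^{te}_X=\sum_iP^{new}_Y(y_i)P_i^{\theta_i}$, then $P^{new}_{XY}=P^{te}_{XY}$. Equivalently, $P^{new}_Y=P^{te}_Y$ and $P_i^{\theta_i}=P^{te}_{X|Y}(\cdot|y_i)$ for every class.*

*Proof.* Put

$$v_i(A)=P^{new}(X\in A,\,Y=y_i)-P^{te}(X\in A,\,Y=y_i).\tag{5}$$

By (2) and $A^{ConS}$, these measures have the form (4). Their sum is $P^{new}_X-P^{te}_X=0$. A nonempty independent family cannot sum to zero, so by $A_2^{ConS}$ every $v_i$ vanishes. This says that $P^{new}_{XY}=P^{te}_{XY}$. ∎

No property of location-scale maps was used. The theorem holds for arbitrary families $\{P_i^\theta\}$ on any measurable space.

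## 6. Examples

This section examines the scope of the theorems and is not needed for their proofs.

### 6.1. Target Shift

**The operator need not exist.** Let $P_Y^{tr}$ be uniform on $[-1,1]$, and let $P_Y^{te}$ have any other density there. Let $X=Y+\operatorname{sign}Y$ in both domains, and let $k$ and $l$ be Gaussian. Since $X$ determines $Y$, Theorem 1 applies.

Suppose that a bounded operator $\mathcal U$ sent the $l$-embedding of $\beta P_Y^{tr}$ to $\mu[P_X^\beta]$ for every feasible $\beta$. Then $g=\mathcal U^*k(1,\cdot)$ would satisfy

$$\mathbb E^{tr}[\beta(Y)g(Y)]=\mathbb E^{tr}[\beta(Y)k(1,X)]$$

for all such $\beta$. Hence $g(y)=k(1,y+\operatorname{sign}y)$ almost everywhere on $[-1,1]$. The right side jumps at $0$, whereas $g$ lies in a Gaussian reproducing kernel Hilbert space and is continuous. So no such operator exists.

**The conditionals need not be independent.** Take three equally likely training classes with conditionals $\delta_0$, $\delta_1$ and $\frac12(\delta_0+\delta_1)$, and put all test mass on the first class. No other mixture equals $\delta_0$, so $A_3^{TarS}$ holds. Linear independence and completeness both fail. Arguments that assume them therefore do not give Theorem 1 in full.

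### 6.2. Generalized Target Shift

**Proposition 4** *Let $\Theta$ consist of all $(\mathbf w,\mathbf b)$ with $\mathbf w$ invertible.*

*(a) For all $C$ and $d$, the training conditionals with densities proportional to $\exp(-\|x\|^{2i})$, $i=1,\dots,C$, satisfy $A_2^{ConS}$.*

*(b) For $d=1$ and $C=2$, the training conditionals $\frac12\mathcal N(0,1)+\frac12\mathcal N(i,1)$, $i=1,2$, violate $A_2^{ConS}$. Nevertheless, for every test distribution satisfying $A^{ConS}$, matching $P_X^{te}$ by (2) forces $P^{new}_{XY}=P^{te}_{XY}$.*

The proof is in the supplementary material below.

## 7. Conclusion and Discussions

Under TarS, kernel mean matching is correct because the kernel separates feature distributions and the test feature distribution determines the label distribution. Omitting the conditional embedding operator shortens the argument and removes an unstated existence assumption.

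Under LS-ConS and LS-GeTarS, one cancellation identifies the joint distribution. Little room for simplification remains there, because the independence assumption is already close to the conclusion. The two are still not equivalent: the assumption constrains all combinations (4), whereas only the differences (5) matter.

## Supplementary Material: Proof of Proposition 4

We first show that *distinct probability densities $e^{-q}$ on $\mathbb R^d$, with $q$ a polynomial, are linearly independent*. The method is the dominant-term argument of Teicher (1963).

Suppose that a nonempty finite sum $\sum_ra_re^{-q_r}$ of distinct densities vanishes, with all $a_r\ne0$. By continuity it vanishes everywhere. For $r\ne s$, the difference $q_r-q_s$ is nonconstant, since both densities integrate to one. Choose $u\in\mathbb R^d$ at which none of these differences has vanishing top-degree homogeneous part.

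Each $q_r(tu)-q_s(tu)$ then tends to $\pm\infty$ as $t\to\infty$. Let $q_s(tu)$ be the eventually smallest of the polynomials. Evaluating the sum at $tu$, multiplying by $e^{q_s(tu)}$ and letting $t\to\infty$ gives $a_s=0$, a contradiction.

**(a)** Every $P_i^\theta$ has density $e^{-q}$ with $\deg q=2i$. The $C$ families are therefore disjoint, and their union is linearly independent. Their spans form a direct sum, which gives $A_2^{ConS}$.

**(b)** Write $N_t=\mathcal N(t,1)$. In the identity

$$(N_0+N_1)+(N_2+N_3)=(N_0+N_2)+(N_1+N_3),$$

the left side is a nonzero combination of two translates of class 1, and the right side is one of two translates of class 2. Hence $A_2^{ConS}$ fails.

Each $P_i^\theta$ is an equal mixture of two Gaussians with a common standard deviation $\sigma$ and means $i\sigma$ apart. Consider a nonzero measure $v=aP-a'P'$, where $a,a'\ge0$ and $P,P'$ belong to family $i$. By the independence just proved, $v$ has a unique finite expansion in Gaussians. We claim that this expansion determines $i$.

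- *Two nonzero coefficients have the same sign.* Positive coefficients occur only at components of $P$, and negative ones only at components of $P'$. The two Gaussians are thus the components of $P$ or of $P'$, and their means are $i$ standard deviations apart.
- *No two nonzero coefficients have the same sign.* If $a>a'$, both components of $P$ would have positive coefficients, and symmetrically if $a<a'$. So $a=a'>0$. The mixtures must share a component, since otherwise both components of $P$ would again be positive. They cannot share both, since $v\ne0$. The shared component cancels, and the two remaining means lie on opposite sides of it, $2i$ standard deviations apart.

Which case applies depends only on $v$, so the claim follows.

If the feature marginals match, the measures (5) satisfy $v_1=-v_2$. This measure is a difference of the above form in both families. By the claim it must be zero, and so $P^{new}_{XY}=P^{te}_{XY}$. ∎
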